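# Policy-gradient fine-tuning of diffusion models is guidance at scale one half

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models are steered toward a reward $R$ either by guidance or by reinforcement learning (RL) with a KL penalty $\gamma$. RL is meant to produce the tilted law $p\,e^{R/\gamma}$, and guidance is regarded as a cheaper substitute. We show that the two produce the same samplers. The policy-gradient update of DPOK penalizes the KL divergence of each step but ignores future KL. For arbitrary data with finite variance and any bounded reward, its continuous-time limit has exactly one stationary policy: the reward-guided sampler of Jiao, Chen and Li with weights $e^{2R/\gamma}$ and guidance scale $1/2$. The scale survives group normalization. Charging future KL to the return produces every larger scale, including classifier-free guidance. We also prove global convergence, and show that the discrete-time update tracks this sampler at a dimension-free rate.

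The identification gives closed formulas for the reward and KL divergence after training. It also exposes a form of reward hacking. For smooth data, any binary verifier and small $\gamma$, a fraction at least of order $1/\log(1/\varepsilon)$ of the samples lies within $\varepsilon$ of the decision boundary. Doubling the learned correction at sampling time removes the distortion exactly.

## 1 Introduction

A diffusion model generates data through a noisy iteration driven by a learned score (Ho et al., 2020; Song et al., 2021). To favor samples with a high reward $R$, one adds a correction:
$$\text{next iterate}=\text{linear term}+\text{score}+\text{correction}+\text{noise}.$$
There are two standard ways to choose the correction, and their theories have developed separately.

### 1.1 Guidance and reinforcement learning

**Guidance.** Jiao, Chen and Li (2025) reweight the data law $p$ by $r=e^{\beta R}$. Their correction is $w$ times the difference between the reweighted score and the original score. This family contains classifier-free guidance (CFG; Ho and Salimans, 2021), and it is trained without simulating trajectories. They prove that it improves $\mathbb E[r]$ and propose it as an alternative to RL. How its output relates to that of RL is left open.

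**Reinforcement learning.** Let $P$ and $Q$ be the trajectory laws of the pretrained and fine-tuned samplers, and let $X$ be the output. RL starts from the objective
$$\text{maximize}\quad \mathbb E_Q[R(X)]-\gamma\,\mathsf{KL}(Q\,\|\,P).\tag{1}$$
Its solution has output law proportional to $p\,e^{R/\gamma}$, and most existing theory concerns this solution.

Widely used algorithms, however, do not follow the gradient of (1). DPOK (Fan et al., 2023) and Flow-GRPO (Liu et al., 2025) differentiate the KL divergence of each step while holding the visited states fixed. The effect of an action on later KL terms is dropped. Fan et al. point out the omission and make it for efficiency.

This raises a basic question: *which sampler does this training produce?*

### 1.2 Main contributions: an exact correspondence

- *RL computes a guided sampler.* Suppose that the return is charged $\rho\gamma$ per unit of future KL, with $\rho\in[0,2)$. The unique stationary policy is then the guided sampler with $w=1/(2-\rho)$ and $\beta=(2-\rho)/\gamma$ (Theorem 1). DPOK has $\rho=0$, so its scale is $1/2$.

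- *Exact performance and an exact repair.* At $\rho=0$, the final reward is $\frac\gamma2\log\mathbb E_p e^{2R/\gamma}$ and the final KL divergence is $\mathrm{Var}_Q(R)/(2\gamma^2)$. Doubling the learned correction solves (1) exactly, with coefficient $\gamma/2$ (Corollaries 1 and 2).

- *Provable reward hacking.* With a binary verifier, the trained model accumulates mass at the decision boundary. Its output law moves arbitrarily far from $p$ in KL divergence as $\gamma\to0$, although the solution of (1) does not (Theorem 2). No other regularizer in (1) accounts for this behavior (Corollary 3).

- *Global convergence.* For verifiers, training converges geometrically at a rate independent of the data (Theorem 3). For general rewards and bounded data, the $N$-step algorithm converges from any initialization to within $O(1/N)$ of the guided sampler in KL divergence (Theorem 4).

Throughout, we study expected updates over an unrestricted policy class. Finite batches and network approximation are not treated.

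### 1.3 Organization

Section 2 introduces the two methods. Section 3 states the results, and Section 4 illustrates them numerically. Section 5 discusses related work, Section 6 contains the proofs, and Section 7 concludes. Time discretization is treated in Appendix A.

## 2 Background

### 2.1 Diffusion models

Let $p$ be a law on $\mathbb R^d$ with finite second moment. We index time by the signal-to-noise ratio $t\in[0,\infty)$. Set $Y_t=tX+W_t$, where $X\sim p$ and $W$ is an independent Brownian motion. Write $P$ for the law of $Y$ and $(\mathcal F_t)$ for its augmented filtration. The posterior of $X$ given $Y_t=y$ is
$$\pi_{t,y}(\mathrm dx)\propto e^{\langle y,x\rangle-t|x|^2/2}\,p(\mathrm dx).$$
Its mean $b(t,y)$ is the denoiser. For an $(\mathcal F_t)$-Brownian motion $B$,
$$\mathrm dY_t=b(t,Y_t)\,\mathrm dt+\mathrm dB_t,\qquad Y_0=0,\qquad X=\lim_{t\to\infty}Y_t/t.\tag{2}$$
This is the DDPM reverse SDE in different coordinates (Montanari, 2023). Specifically, $Y_t/\sqrt{t(1+t)}$ is the reverse process of Jiao et al. (2025) at time $t/(1+t)$. By Tweedie's formula, an affine combination of denoisers corresponds to the same affine combination of scores.

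### 2.2 Guided samplers

Let $r$ be a function bounded above and away from zero. Let $b^r$ be the denoiser of the law $rp/\mathbb E_p[r]$, and define
$$h_t(y)=\int r\,\mathrm d\pi_{t,y},\qquad g=\nabla\log h=b^r-b.$$
The guided sampler $\mathsf G(r,w)$ follows
$$\mathrm dY_t=\big[(1-w)\,b+w\,b^r\big](t,Y_t)\,\mathrm dt+\mathrm dB_t.\tag{3}$$
Its law is constructed in Lemma 1. CFG with weight $\omega$ is the case $r(x)=p(c\mid x)$ and $w=1+\omega$. We write $h_t$ and $g_t$ for the values along the trajectory.

### 2.3 Policy-gradient fine-tuning

A fine-tuned sampler adds a predictable correction $u$ to the drift in (2). Its accumulated per-step KL cost is $C_t=\frac12\int_0^t|u_s|^2\,\mathrm ds$. We call $u$ a *policy* if
$$\frac{\mathrm dQ}{\mathrm dP}=\exp\Big(\int_0^\infty u\cdot\mathrm dB-C_\infty\Big)$$
defines a probability law equivalent to $P$ and $\mathbb E_Q[C_\infty^2]<\infty$. Then $B^u=B-\int u\,\mathrm dt$ is a $Q$-Brownian motion, and $\mathsf{KL}(Q\|P)=\mathbb E_Q[C_\infty]$.

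Perturb $u$ in a predictable direction $\phi$ with $\mathbb E_Q\int|\phi|^2\mathrm dt<\infty$. The derivative of the trajectory log-likelihood is $\int\phi\cdot\mathrm dB^u$. The derivative of the per-step KL terms, at fixed states, is $\int\langle u,\phi\rangle\,\mathrm dt$. We consider the expected updates
$$\mathcal U_\rho(u;\phi)=\mathbb E_Q\Big[\big(R(X)-\rho\gamma\,C_\infty\big)\int_0^\infty\phi\cdot\mathrm dB^u\Big]-\gamma\,\mathbb E_Q\int_0^\infty\langle u,\phi\rangle\,\mathrm dt.\tag{4}$$

- The choice $\rho=0$ is the update of DPOK. It is also the on-policy update of Flow-GRPO, apart from the normalization of rewards.
- The choice $\rho=1$ is the exact gradient of (1).
- Subtracting $\kappa\log(\mathrm dQ/\mathrm dP)$ from the reward, while using a per-step KL loss with coefficient $\kappa'$, gives $\gamma=\kappa+\kappa'$ and $\rho=\kappa/\gamma$.

A policy is *stationary* if (4) vanishes for all $\phi$. Define $Z^u$ by the martingale representation
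$$R(X)-\rho\gamma\,C_\infty=\text{const}+\int_0^\infty Z^u\cdot\mathrm dB^u.$$
Itô's isometry gives $\mathcal U_\rho(u;\phi)=\mathbb E_Q\int\langle Z^u-\gamma u,\phi\rangle\,\mathrm dt$. Hence $u$ is stationary exactly when $Z^u=\gamma u$. An ascent step in function space, with step size $\eta/\gamma$, is
$$u\ \leftarrow\ (1-\eta)\,u+(\eta/\gamma)\,Z^u.\tag{5}$$

## 3 Main results

### 3.1 The correspondence between RL and guidance

#### 3.1.1 Intuition: the origin of the factor one half

Let $\mathcal L$ be the generator of (2), and let $V(t,y)$ be the expected remaining return of a Markov policy. Formally,
$$\partial_tV+\mathcal LV+\langle u,\nabla V\rangle-\tfrac{\rho\gamma}2|u|^2=0.$$
Stationarity means $u=\nabla V/\gamma$, so
$$\partial_tV+\mathcal LV+\tfrac{2-\rho}{2\gamma}|\nabla V|^2=0.$$
Passing from $\rho=1$ to $\rho=0$ doubles the nonlinear term. The Cole–Hopf substitution is therefore $h=e^{2V/\gamma}$ rather than $e^{V/\gamma}$. The correction is still $\nabla V/\gamma$, which now equals $\frac12\nabla\log h$.

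#### 3.1.2 Theoretical guarantees

**Theorem 1.** *Let $R$ be bounded and measurable, $\gamma>0$ and $\rho\in[0,2)$. The update (4) has exactly one stationary policy. It is the guided sampler $\mathsf G(e^{\beta R},w)$ with*
$$w=\frac1{2-\rho},\qquad\beta=\frac{2-\rho}{\gamma}.\tag{6}$$
*Conversely, every $\mathsf G(r,w)$ with $w\ge\frac12$ arises in this way, with $R=\log r$, $\gamma=1/w$ and $\rho=2-1/w$.*

Thus the guidance scale records how much future KL is charged. DPOK charges none, and the exact optimum charges it in full. CFG with weight $\omega>0$ overcharges it, by the factor $(1+2\omega)/(1+\omega)$.

**Remark 1.** The proof uses only the martingale representation property of the pretrained sampler. It therefore applies, conditionally on the initial point, to any pretrained SDE with nondegenerate noise and a unique weak solution. This includes learned scores and other noise schedules, such as that of Flow-GRPO. One sets $h_t=\mathbb E_P[r(X)\mid\mathcal F_t]$ and defines $g$ by $\mathrm dh=h\,g\cdot\mathrm dB$. The exact DDPM setting serves to identify $g$ with a score difference and to remove the conditioning.

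### 3.2 Consequences for specific models

In this subsection $\rho=0$, and $Q$ is the stationary law.

#### 3.2.1 DPOK and group-normalized updates

**Corollary 1 (Exact performance and exact repair).** *We have $Q=\mathsf G(e^{2R/\gamma},\frac12)$, and*
$$\mathbb E_Q[R]=\frac\gamma2\log\mathbb E_p\big[e^{2R/\gamma}\big],\qquad\mathsf{KL}(Q\,\|\,P)=\frac{\mathrm{Var}_Q(R)}{2\gamma^2}.\tag{7}$$
*The sampler whose score is*
$$2\times(\text{fine-tuned score})-(\text{pretrained score})\tag{8}$$
*has output law exactly proportional to $p\,e^{2R/\gamma}$. It solves (1) with coefficient $\gamma/2$. Its expected reward strictly exceeds $\mathbb E_Q[R]$ unless $R$ is $p$-almost surely constant.*

In particular, the endpoint of online training is the average of two scores: the pretrained score and a reward-reweighted score. The latter is the target of the trajectory-free regression of Jiao et al. (2025).

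GRPO replaces $R(X)$ in (4) by an advantage $a(R(X);R(X_2),\dots,R(X_n))$. Here $X_2,\dots,X_n$ are independent outputs of the current policy.

**Corollary 2 (Normalization does not change the scale).** *For any bounded measurable $a$, each stationary law $Q$ equals $\mathsf G(e^{2\psi(R)/\gamma},\frac12)$, where*
$$\psi(x)=\mathbb E_Q\big[a(x;R(X_2),\dots,R(X_n))\big].$$
*Hence (8) samples exactly from the law proportional to $p\,e^{2\psi(R)/\gamma}$. If rewards are standardized within the group, then $\mathsf{KL}(Q\|P)\le1/(2\gamma^2)$. If they are standardized by their exact mean and positive standard deviation under $Q$, then $\mathsf{KL}(Q\|P)=1/(2\gamma^2)$, whatever the data and the reward.*

#### 3.2.2 Binary verifiers

Let $R=\mathbb 1_A$ with $0<p(A)<1$. Put
$$K_0=\log\frac1{p(A)},\qquad K=-\log\big(p(A)+p(A^c)e^{-2/\gamma}\big).$$
By (7), the failure probability $\delta=Q(X\notin A)$ satisfies
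$$\delta=\frac{\gamma K}2,\qquad\mathsf{KL}(Q\,\|\,P)=\frac{K^2(1-\delta)}{8\delta}.\tag{9}$$
The solution of (1) fails with probability at most $e^{-1/\gamma}/p(A)$, and it never spends more than $K_0$ nats. The inefficiency of training therefore grows like $1/\delta$.

The excess divergence also affects the output. To show this we use a smoothness condition.

**Assumption 1.** For some $L\ge1$, $\mathrm{Cov}(\pi_{t,y})\preceq\frac L{1+t}I$ for all $t>0$ and all $y$.

This holds for strongly log-concave data, by the Brascamp–Lieb inequality. It also holds for any law supported in a ball of radius $D$ and convolved with $\mathcal N(0,\sigma^2I)$. There the posterior covariance is at most $\frac{\sigma^2+D^2}{1+t\sigma^2}I$.

Let $A_\varepsilon=\{x\in A:\mathrm{dist}(x,A^c)\le\varepsilon\}$ be the set of samples that pass with margin at most $\varepsilon$. Define
$$M_\varepsilon=K_0+2L\log(36dL/\varepsilon^2).$$

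**Theorem 2 (Concentration at the decision boundary).** *Suppose that Assumption 1 holds, and let $A$ be any measurable set with $0<p(A)\le\frac12$. For $\varepsilon\in(0,1]$ and $\gamma\le1/(4M_\varepsilon)$,*
$$Q(X\in A_\varepsilon)\ \ge\ \frac{K_0}{22\,M_\varepsilon}.\tag{10}$$
*If also $p(A_\varepsilon)\le\Gamma\varepsilon$ for all $\varepsilon\in(0,1]$, then for every $\gamma$ the output law $q$ satisfies*
$$\mathsf{KL}(q\,\|\,p)\ \ge\ \frac{K_0}{176L}\log\frac1{4\gamma M_1}-\log(1+\Gamma).\tag{11}$$

For comparison, the solution of (1) and the repaired sampler (8) give $A_\varepsilon$ probability at most $p(A_\varepsilon)/p(A)$. For a regular boundary this is $O(\varepsilon)$. The trained model thus produces a $1/k$ fraction of samples with margin $e^{-\Omega(k)}$, for $k$ up to order $1/\gamma$. The reward itself expresses no preference for these samples.

**Corollary 3 (No implicit regularizer).** *Suppose that Assumption 1 holds and $p$ is not a point mass. Fix $\gamma$. There is no functional $\mathcal D$ on trajectory laws such that, for every bounded $R$, the stationary law maximizes $\mathbb E_Q[R]-\mathcal D(Q)$ with a finite value.*

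### 3.3 Convergence of training

The update at $\rho=0$ does not ascend (1), so convergence requires its own argument.

**Theorem 3.** *Let $R=\mathbb 1_A$ with $0<p(A)<1$, and let $\rho=0$. Run (5) from the pretrained model $u=0$ with $0<\eta\le\gamma^2/(1+\gamma^2)$. The resulting laws $Q_k$ satisfy $\mathsf{KL}(Q\|Q_k)\to0$, and*
$$\big|Q_k(X\in A)-Q(X\in A)\big|\le\gamma^{-1/2}(1-\eta)^{k/2}.$$

Theorem 4 in Appendix A covers general rewards, every $\rho\in[0,2)$, and finitely many denoising steps.

## 4 Numerical illustration

The table evaluates the closed formulas for $p(A)=0.1$. No simulation is involved. The entries are the same for every data distribution and every verifier with this pass rate.

| $\gamma$ | Failure, trained | KL, trained | Failure, optimum of (1) | KL, optimum of (1) | Failure after (8) |
|---|---|---|---|---|---|
| $1$ | $0.753$ | $0.093$ | $0.768$ | $0.073$ | $0.549$ |
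| $0.1$ | $0.115$ | $5.09$ | $4\cdot10^{-4}$ | $2.30$ | $2\cdot10^{-8}$ |
| $0.01$ | $0.0115$ | $56.9$ | $3\cdot10^{-43}$ | $2.30$ | $1\cdot10^{-86}$ |

The trained model and the optimum nearly agree under strong regularization. They separate quickly as $\gamma$ decreases.

## 5 Other related work

**Guidance.** Improvement guarantees for general data are due to Li and Jiao (2025), Azangulov et al. (2025) and Jiao et al. (2025). Formula (13) below is Lemma 1 of Azangulov et al. The exponential factor in (12) is the reciprocal of the Feynman–Kac weight of Skreta et al. (2025). Chidambaram et al. (2024) and Bradley and Nakkiran (2024) showed that guidance generally misses the tilted law. Collins et al. (2026) recover CFG from a control problem whose running cost involves the guidance field itself.

**Diffusion RL.** The solution of (1) is studied by Uehara et al. (2024) and Domingo-Enrich et al. (2025). Han et al. (2024) prove convergence of policy iteration for the exact objective. Yang et al. (2026) derive exact policy gradients and note that DPOK's differs. Ishii et al. (2026) study the stationary policy of a different, forward-process update, and match it to the tilt at leading order.

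Jin et al. (2025) proposed extrapolating from the pretrained to the fine-tuned score and reported consistent gains. Their justification assumes that training reaches the tilt and that extrapolation samples a geometric mixture. Corollary 1 shows that, although neither assumption holds in general, their method is exact at scale two.

**Language models.** The missing future-KL term is discussed by Tang and Munos (2025) and restored by Yao et al. (2026). Vojnovic and Yun (2025) characterize the stationary policies of one-step GRPO. We are not aware of an earlier identification of the diffusion sampler that results from omitting this term.

**Techniques.** The exponential transform in the proof of Theorem 1 is classical for quadratic backward SDEs (Kobylanski, 2000). After a reduction to one dimension, the proof of Theorem 3 follows the analysis of magnetic mirror descent by Sokota et al. (2023).

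## 6 Analysis

### 6.1 Preliminaries

We use three standard facts. Below, $\theta$ ranges over stopping times.

**(F1)** Every square-integrable $P$-martingale is a constant plus an integral against $B$, and $\mathrm dh_t=h_t\,g_t\cdot\mathrm dB_t$ (Fujisaki et al., 1972). Under an equivalent law $Q$, the representation holds with $B^u$ (Jacod and Shiryaev, 2003, Theorem III.5.24).

**(F2)** If $\mathbb E_P[\int_\theta^\infty|u|^2\mathrm dt\mid\mathcal F_\theta]$ is uniformly bounded, then the stochastic exponential of $\int u\cdot\mathrm dB$ is a uniformly integrable martingale with a positive limit (Kazamaki, 1994, Theorem 2.3).

**(F3)** Suppose that a continuous semimartingale stays in an interval of length $c$, and that its drift dominates $\mathrm d\tau_t$ for a continuous increasing process with $\tau_0=0$. Localization gives $\mathbb E[\tau_\infty-\tau_\theta\mid\mathcal F_\theta]\le c$. Therefore $\mathbb E[\tau_\infty^2]=2\,\mathbb E\int(\tau_\infty-\tau_t)\,\mathrm d\tau_t\le2c^2$.

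**Lemma 1.** *Let $w\ge\frac12$ and $\tau_t=\int_0^t|g_s|^2\mathrm ds$. Then $u=wg$ is a policy, whose law $Q$ we take as $\mathsf G(r,w)$. Moreover $h_\infty=r(X)$, and*
$$\frac{\mathrm dQ}{\mathrm dP}\Big|_{\mathcal F_t}=\Big(\frac{h_t}{h_0}\Big)^w\exp\Big(\frac{w(1-w)}2\tau_t\Big),\tag{12}$$
$$\log h_t=\log h_0+\int_0^tg\cdot\mathrm dB^u+\big(w-\tfrac12\big)\tau_t.\tag{13}$$

*Proof.* Since $X$ is $\mathcal F_\infty$-measurable, $h_t\to r(X)$. By (F1),
$$\mathrm d\log h=g\cdot\mathrm dB-\tfrac12\mathrm d\tau.$$
Apply (F3) to the bounded process $-2\log h$, and then (F2). This produces an equivalent law $Q$, and both formulas follow by substitution. Under $Q$, the bounded process $(\log h-\inf\log r)^2$ has drift at least $\mathrm d\tau$, because $w\ge\frac12$. By (F3), $\mathbb E_Q[\tau_\infty^2]<\infty$. ∎

### 6.2 Proof of Theorem 1 and Corollaries 1 and 2

By (6), $\beta\gamma w=1$ and $\rho w=2w-1$.

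**Step 1: the guided sampler is stationary.** Take $r=e^{\beta R}$ and $u=wg$. Then
$$\rho\gamma C_\infty=\tfrac12\rho\gamma w^2\tau_\infty=\beta^{-1}\big(w-\tfrac12\big)\tau_\infty.$$
Letting $t\to\infty$ in (13) gives
$$R(X)-\rho\gamma C_\infty=\beta^{-1}\log\mathbb E_p[e^{\beta R}]+\gamma\int_0^\infty u\cdot\mathrm dB^u.\tag{14}$$
Hence $Z^u=\gamma u$.

**Step 2: there is no other stationary policy.** Let $u$ be stationary, and define
$$V_t=\mathbb E_Q\big[R(X)-\rho\gamma(C_\infty-C_t)\mid\mathcal F_t\big].$$
Then $V_t\le\sup R$ because $\rho\ge0$, and $V_t\to R(X)$ almost surely. Since $Z^u=\gamma u$,
$$\mathrm dV=\gamma\,u\cdot\mathrm dB^u+\tfrac{\rho\gamma}2|u|^2\mathrm dt=\gamma\,u\cdot\mathrm dB-\tfrac{\gamma}{2w}|u|^2\mathrm dt.$$
Itô's formula now gives
$$\mathrm d\,e^{\beta V}=e^{\beta V}\,(u/w)\cdot\mathrm dB.$$
As $\beta>0$, the process $e^{\beta V}$ is a bounded $P$-local martingale. Its limit is $r(X)$ under $Q$, hence also under $P$. Thus $e^{\beta V_t}=\mathbb E_P[r(X)\mid\mathcal F_t]=h_t$, and comparing integrands yields $u=wg$. The converse follows by inverting (6). ∎

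**Proof of Corollary 1.** Set $\rho=0$ in (14). Taking the mean and the variance gives (7). The sampler (8) has correction $2u=g$. By (12) with $w=1$, its density is $r(X)/\mathbb E_p[r]$, which is the Gibbs maximizer of (1) at coefficient $\gamma/2$. Its expected reward exceeds $\beta^{-1}\log\mathbb E_p[r]$ by $\beta^{-1}$ times its KL divergence from $P$. This is positive unless $R$ is constant. ∎

**Proof of Corollary 2.** Conditioning on the first trajectory replaces $a$ by $\psi(R(X))$ in (4). So $Q$ is stationary for the bounded reward $\psi\circ R$, and Corollary 1 applies. Within-group standardization gives $\mathbb E[a^2]\le1$ by exchangeability, so $\mathrm{Var}_Q(\psi(R))\le1$. Exact standardization gives variance one. ∎

### 6.3 Proof of Theorem 2

Put $\beta=2/\gamma$ and $r=e^{\beta(\mathbb 1_A-1)}$. Rescaling $r$ by a constant does not change $g$. By (13) with $w=\frac12$, the process
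$$x_t=-\log h_t$$
is a continuous $Q$-martingale in $[0,\beta]$ with $x_0=K$. Its limit is $0$ if $X\in A$ and $\beta$ otherwise.

Write $M=M_\varepsilon$. By hypothesis $\beta\ge8M\ge8K_0$, so $e^{-\beta}\le p(A)^8\le p(A)/128$. Consequently
$$\tfrac12\le0.98K_0\le K\le K_0.$$

**Step 1: the martingale moves slowly.** Fix $(t,y)$, and write $\pi=\pi_{t,y}$ and $\kappa=L/(1+t)$. The Hessian of the log-Laplace transform of $\pi$ at $v$ is $\mathrm{Cov}(\pi_{t,y+v})\preceq\kappa I$. Hence
$$\log\int e^{\langle v,x-b\rangle}\pi(\mathrm dx)\le\kappa|v|^2/2.$$
The law $\nu=r\pi/h$ has mean $b+g$. Since $r\le1$, it satisfies $\mathsf{KL}(\nu\|\pi)\le-\log h$. The Donsker–Varadhan inequality gives $\langle v,g\rangle\le-\log h+\kappa|v|^2/2$. Choosing $v=g/\kappa$ yields
$$|g_t|^2\le\frac{2L\,x_t}{1+t}.$$
Now fix $t$ by $1+t=36dL/\varepsilon^2$. Since $\mathbb E_Q[x_s]=K$ for all $s$,
$$\mathbb E_Q[x_t^2]=K^2+\mathbb E_Q\int_0^t|g_s|^2\mathrm ds\le K^2+2LK\log(1+t)\le KM.$$

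**Step 2: many trajectories are decided late.** Let $\mathcal E=\{K/4\le x_t\le4M\}$. The event $\{x_t<K/4\}$ contributes at most $K/4$ to $\mathbb E_Q[x_t]=K$. By Step 1, so does $\{x_t>4M\}$. Hence $Q(\mathcal E)\ge K/(8M)$.

On $\mathcal E$ we have $x_t\ge\frac18$ and $Q(x_\infty=0\mid\mathcal F_t)=1-x_t/\beta\ge\frac12$. By continuity, the stopping time $\theta=\inf\{s\ge t:x_s=\frac18\}$ satisfies
$$Q(\theta<\infty)\ge\frac K{16M}.$$

**Step 3: a late decision gives a small margin.** On $\{\theta<\infty\}$, let $\pi=\pi_{\theta,Y_\theta}$. This is the conditional law of $X$ given $\mathcal F_\theta$ under $P$, and
$$\pi(A^c)=\frac{1-e^{-1/8}}{1-e^{-\beta}}\in\Big(\frac19,\frac18\Big).$$
The covariance of $\pi$ has trace at most $dL/(1+t)=\varepsilon^2/36$. By Chebyshev's inequality, the ball of radius $\varepsilon/2$ around its mean has mass at least $\frac89$. This ball must meet $A^c$, so each of its points in $A$ lies in $A_\varepsilon$. Hence $\pi(A_\varepsilon)\ge\frac89-\frac18>\frac34$.

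By (12), the conditional density of $Q$ with respect to $P$ given $\mathcal F_\theta$ is
$$\big(r(X)/h_\theta\big)^{1/2}e^{(\tau_\infty-\tau_\theta)/8}.$$
It is at least one on $\{X\in A\}$. Therefore
$$Q(X\in A_\varepsilon)\ge\frac34\cdot\frac K{16M}\ge\frac{K_0}{22M}.$$

**Step 4: divergence of the output law.** We may assume $4\gamma M_1\le1$, since otherwise (11) is trivial. Let
$$f(x)=\frac12\int_0^\infty\mathbb 1\{x\in A_{e^{-v}}\}\,\mathrm dv.$$
Then $\mathbb E_p[e^f]\le1+\int_1^\infty\Gamma s^{-2}\,\mathrm ds=1+\Gamma$. Also $M_{e^{-v}}=M_1+4Lv$. Integrating (10) over the range $M_1+4Lv\le1/(4\gamma)$ gives
$$\mathbb E_q[f]\ge\frac{K_0}{176L}\log\frac1{4\gamma M_1}.$$
The Donsker–Varadhan inequality yields (11). ∎

### 6.4 Proof of Corollary 3

Suppose that $\mathcal D$ exists. Write $Q_R$ for the stationary law and $\Psi(R)$ for the maximal value, and let $\beta=2/\gamma$. Then $\Psi$ is convex, and
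$$\Psi(R+f)\ge\Psi(R)+\mathbb E_{Q_R}[f]\quad\text{for all bounded }f.$$
In particular, $\mathbb E_{Q_{sR}}[R]$ is a subgradient of $s\mapsto\Psi(sR)$. By (7),
$$\Psi(R)=\Psi(0)+\int_0^1\frac{\log\mathbb E_p[e^{s\beta R}]}{s\beta}\,\mathrm ds.$$
The right side is differentiable in every bounded direction $f$. Its derivative must equal the subgradient, so
$$\mathbb E_{Q_R}[f]=\int_0^1\frac{\mathbb E_p[f\,e^{s\beta R}]}{\mathbb E_p[e^{s\beta R}]}\,\mathrm ds.$$
For $R=c\,\mathbb 1_A$, this forces $Q_R(X\in A_\varepsilon)\le p(A_\varepsilon)/p(A)$ for all $c>0$.

Choose a coordinate with a nondegenerate marginal. Choose a threshold at which its distribution function is differentiable and lies in $(0,1)$. One of the two resulting half-spaces $A$ has $0<p(A)\le\frac12$ and $p(A_\varepsilon)=O(\varepsilon)$. Multiplying the reward by $c$ is equivalent to dividing $\gamma$ by $c$. Taking $\varepsilon$ small and then $c$ large contradicts (10). ∎

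### 6.5 Proof of Theorem 3

**Step 1: reduction to densities on $[0,1]$.** Let $\lambda=1/\gamma$ and $\chi_t=P(X\in A\mid\mathcal F_t)$, and write $\mathrm d\chi=\sigma\cdot\mathrm dB$. For a continuous $a:[0,1]\to[0,\infty)$, consider $u=a(\chi)\sigma$. Under both $P$ and the corrected law, $\chi^2$ has drift at least $|\sigma|^2\mathrm dt$. By (F2) and (F3), $u$ is a policy, and the expectation of $\int|\sigma|^2\mathrm dt$ under it is at most one.

Let $\mu$ be the probability density on $[0,1]$ proportional to $\exp(-2\int_0^za)$, and let $V$ be its distribution function. Then $\frac12V''+aV'=0$. So $V(\chi_t)$ is a bounded martingale under the corrected law, with limit $\mathbb 1_A(X)$. It follows that $Z^u=\mu(\chi)\sigma$ and that the success probability is $V(p(A))$.

The iteration (5) therefore stays in this class. It becomes $a_{k+1}=(1-\eta)a_k+\eta\lambda\mu_k$ with $a_0=0$, so that
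$$\log\mu_{k+1}=(1-\eta)\log\mu_k-2\eta\lambda V_k+\text{const}.$$
The stationary policy corresponds to
$$a_*(z)=\frac{e^{2\lambda}-1}{2\,(1+(e^{2\lambda}-1)z)}=\lambda\mu_*(z).$$
Thus $\log\mu_*=-2\lambda V_*+\text{const}$, and
$$\log\frac{\mu_{k+1}}{\mu_*}=(1-\eta)\log\frac{\mu_k}{\mu_*}-2\eta\lambda(V_k-V_*)+\text{const}.\tag{15}$$

**Step 2: a contraction.** Put $D_k=\mathsf{KL}(\mu_*\|\mu_k)$, $I=\mathsf{KL}(\mu_{k+1}\|\mu_*)$ and $J=\mathsf{KL}(\mu_{k+1}\|\mu_k)$. Integrating (15) against $\mu_{k+1}-\mu_*$ gives
$$I+D_{k+1}=(1-\eta)(I-J+D_k)-2\eta\lambda\int(\mu_{k+1}-\mu_*)(V_k-V_*).$$
The function $(\mu_{k+1}-\mu_*)(V_{k+1}-V_*)$ is the derivative of $\frac12(V_{k+1}-V_*)^2$, so it integrates to zero. We may therefore replace $V_*$ by $V_{k+1}$ in the last term. By Pinsker's inequality, that term is at most
$$\eta\lambda\,\|\mu_{k+1}-\mu_*\|_1\|\mu_{k+1}-\mu_k\|_1\le2\eta\lambda\sqrt{IJ}\le\eta I+\eta\lambda^2J.$$
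Since $\eta\lambda^2\le1-\eta$, we obtain $D_{k+1}\le(1-\eta)D_k$.

**Step 3: putting the pieces together.** The density $\mu_0$ is uniform and $\log\mu_*\le2\lambda$, so $D_0\le2\lambda$. Pinsker's inequality gives $\|V_k-V_*\|_\infty\le\sqrt\lambda\,(1-\eta)^{k/2}$, which is the stated rate.

By (15), the oscillation $o_k$ of $\log(\mu_k/\mu_*)$ satisfies
$$o_{k+1}\le(1-\eta)o_k+4\eta\lambda\|V_k-V_*\|_\infty.$$
Hence $\mu_k\to\mu_*$ uniformly, and the recursion for $a_k$ gives $a_k\to a_*$ uniformly. Girsanov's theorem then yields $\mathsf{KL}(Q\|Q_k)\le\frac12\|a_k-a_*\|_\infty^2\to0$. ∎

## 7 Conclusion

The guided samplers with scale at least $1/2$ are exactly the stationary policies of the updates (4) with $\rho\in[0,2)$. The common practice of placing the KL penalty only in the loss selects the smallest of these scales. At that scale $\log h_t$ has no drift, which explains both the exact formulas and the accumulation of samples at decision boundaries. The distortion can be removed during training, by charging future KL, or afterwards, by doubling the correction. How closely finite-batch training of networks approaches this limit remains open.

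## Appendix A Time discretization and global convergence

### A.1 Assumptions and theoretical analysis

Stop the sampler at time $T$, and let the reward be a bounded function $F(Y_T)$. Fix $\rho\in[0,2)$, with $w$ and $\beta$ as in (6). Define
$$f^0(t,y)=\log\int e^{\langle y,x\rangle-t|x|^2/2}p(\mathrm dx),\qquad h_t(y)=\mathbb E_P\big[e^{\beta F(Y_T)}\mid Y_t=y\big],\qquad f^1=f^0+\log h.$$
The law $P$ has density $e^{f^0(t,Y_t)}$ with respect to Wiener measure on $[0,t]$. Hence $e^{f^0}$ and $e^{f^1}$ solve the backward heat equation, and $f^0,f^1$ both satisfy
$$\partial_tf+\tfrac12\mathrm{tr}\,\nabla^2f=-\tfrac12|\nabla f|^2.\tag{16}$$
We have $b=\nabla f^0$, and the guided drift is $m^*=b+w\nabla\log h$.

**Assumption 2.** For $i=0,1$, the function $f^i$ is $C^2$ in $y$, with $|\nabla f^i|\le D$ and $\|\nabla^2f^i\|_{\mathrm F}\le D^2$ on $[0,T]\times\mathbb R^d$. We take $D$ large enough that $S:=D^2T\ge1$.

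For data supported in a ball about the origin, this holds in two natural cases.

- Take the early-stopped reward of Jiao et al. (2025), namely $e^{\beta F(y)}=\mathbb E[e^{\beta R(X)}\mid Y_T=y]$, for any bounded $R$. The derivatives are then posterior means and covariances. So the radius of the ball serves as $D$, independently of $\gamma$ and $d$.
- Take any $C^2$ function $F$ with bounded gradient and Hessian. Then $\nabla f^1(t,\cdot)$ is an average of $\nabla f^1(T,\cdot)$. Its Jacobian is an average of $\nabla^2f^1(T,\cdot)$ plus a covariance of $\nabla f^1(T,\cdot)$. Here $D$ depends on $\beta F$.

Let $\Delta=T/N$, $t_n=n\Delta$ and $b_n=b(t_n,\cdot)$. An $N$-step policy $m=(m_0,\dots,m_{N-1})$ runs the DDPM iteration
$$y_{n+1}=y_n+\Delta\,m_n(y_n)+\sqrt\Delta\,\xi_n,\qquad y_0=0,$$
with independent standard Gaussians $\xi_n$. Its per-step KL cost is $\Delta|u_n|^2/2$, where $u_n=m_n-b_n$. Write $H\varphi(y)=\mathbb E[\varphi(y+\sqrt\Delta\,\xi)]$. The expected remaining return, divided by $\gamma$, satisfies
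$$W_N=F/\gamma,\qquad U_n=HW_{n+1},\qquad W_n(y)=U_n\big(y+\Delta m_n(y)\big)-\tfrac{\rho\Delta}2|u_n(y)|^2.$$
By Gaussian integration by parts, the expected update at $(n,y)$ is $\gamma\Delta\,[\nabla U_n(y+\Delta m_n(y))-u_n(y)]$. The analogue of (5), applied to all $n$ and $y$ at once, is
$$m_n(y)\leftarrow\Pi\Big[(1-\eta)\,m_n(y)+\eta\big(b_n(y)+\nabla U_n(y+\Delta m_n(y))\big)\Big].\tag{17}$$
Here $\Pi$ clips the denoiser by projecting onto $\mathcal B=\{m:|m|\le(2w+2)D\}$.

**Theorem 4.** *Suppose that Assumption 2 holds. There is a constant $c$, depending only on $\rho$, with the following property. Let $N\ge cS^3$ and $\eta\in(0,1]$, and start (17) from any measurable $\mathcal B$-valued policy. After $k$ iterations,*
$$\sup_{n,y}\big|m_n^{(k)}(y)-m^*(t_n,y)\big|\le cD\Big(\sqrt{S^3/N}+e^{cS}(1-\eta/2)^k\Big).$$
*If $Y^*$ solves the guided SDE with drift $m^*$, then*
$$\mathsf{KL}\big(\mathrm{Law}(y_N)\,\|\,\mathrm{Law}(Y^*_T)\big)\le c\Big(S^4/N+e^{cS}(1-\eta/2)^{2k}\Big).$$

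Thus $N=O(S^4/\varepsilon)$ steps and $k=O((S+\log(1/\varepsilon))/\eta)$ iterations give KL error $\varepsilon$.

### A.2 Proof of Theorem 4

Implicit constants depend only on $\rho$. Note that $D^2\Delta=S/N\le1/c$. For bounded $\varphi$, Gaussian integration by parts gives
$$\|\nabla H^i\varphi\|_\infty\le\frac{\|\varphi\|_\infty}{\sqrt{i\Delta}},\qquad\|\nabla^2H\varphi\|_{\mathrm{op}}\le\frac{2\|\varphi\|_\infty}{\Delta}.\tag{18}$$

**Step 1: one-step consistency.** Fix $n$, $y$ and a vector $m\in\mathcal B$. For $s\in[t_n,t_{n+1}]$ and $f\in\{f^0,f^1\}$, set
$$\widehat Y_s=y+(s-t_n)m+B_{s-t_n},\qquad J_s=\nabla f(s,\widehat Y_s)-\nabla f(t_n,y).$$
By (16) and Itô's formula,
$$\mathrm dJ=\nabla^2f\,(m-\nabla f)\,\mathrm ds+\nabla^2f\,\mathrm dB.$$
Hence $|\mathbb EJ_s|=O(D^3\Delta)$ and $\mathbb E|J_s|^2=O(D^4\Delta)$. These bounds extend to $s=T$ by continuity.

The drift of $f(s,\widehat Y_s)$ is $\langle m,\nabla f\rangle-\frac12|\nabla f|^2$. It differs from its initial value by $\langle m-\nabla f(t_n,y),J_s\rangle-\frac12|J_s|^2$, which has mean $O(D^4\Delta)$.

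Let $\Phi_n=w(f^1-f^0)(t_n,\cdot)$, so that $\Phi_N=F/\gamma$. Put
$$u^*=\nabla\Phi_n(y),\qquad u=m-b_n(y),\qquad v=u^*-\tfrac\rho2(u+u^*).$$
The initial drift of $w(f^1-f^0)$ is $\langle u,u^*\rangle-(1-\frac\rho2)|u^*|^2$. Therefore
$$\nabla H\Phi_{n+1}(y+\Delta m)=u^*+O(D^3\Delta),\tag{19}$$
$$H\Phi_{n+1}(y+\Delta m)-\Phi_n(y)-\tfrac{\rho\Delta}2|u|^2=\Delta\langle u-u^*,v\rangle+O(D^4\Delta^2).\tag{20}$$

**Step 2: a discrete stationary policy near $m^*$.** We construct $m^\circ$, with values $W^\circ$ and $U^\circ$, by backward induction. Let $e_n=W_n^\circ-\Phi_n$, so that $e_N=0$. Suppose that $\|e_{n+1}\|_\infty\le\frac12\sqrt{S/N}$. For large $c$, (18) gives
$$\|\nabla He_{n+1}\|_\infty\le D/2,\qquad\Delta\|\nabla^2U_n^\circ\|_{\mathrm{op}}\le2wS/N+\sqrt{S/N}\le\tfrac14.\tag{21}$$
So the map $m\mapsto b_n(y)+\nabla U^\circ_n(y+\Delta m)$ is a contraction. By (19), it sends $\mathcal B$ into the ball of radius $D$ around $m^*(t_n,y)$, which lies in $\mathcal B$. Let $m_n^\circ(y)$ be its fixed point, which is continuous in $y$.

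Put $z=y+\Delta m_n^\circ(y)$. By (19),
$$u_n^\circ(y)-u^*=\nabla He_{n+1}(z)+O(D^3\Delta).\tag{22}$$
Combining (20) and (22), and integrating by parts, gives
$$\begin{aligned}e_n(y)&=He_{n+1}(z)+\Delta\langle\nabla He_{n+1}(z),v\rangle+O(D^4\Delta^2)\\&=\mathbb E\Big[e_{n+1}(z+\sqrt\Delta\,\xi)\big(1+\sqrt\Delta\langle v,\xi\rangle\big)\Big]+O(D^4\Delta^2).\end{aligned}$$
The inequality $|1+a|\le1+a+2a^4$ shows that $\mathbb E|1+\sqrt\Delta\langle v,\xi\rangle|\le1+6\Delta^2|v|^4$. Since $|v|=O(D)$ and $\|e_{n+1}\|_\infty\le1$, we get
$$\|e_n\|_\infty\le\|e_{n+1}\|_\infty+c_1S^2/N^2.$$
Thus $\|e_n\|_\infty\le c_1S^2/N$, which closes the induction when $N\ge4c_1^2S^3$. Finally, (18) and (22) give
$$|m_n^\circ(y)-m^*(t_n,y)|=O\big(D\sqrt{S^3/N}\big).$$

**Step 3: global contraction toward $m^\circ$.** Let $m$ be any $\mathcal B$-valued policy, with values $W$ and $U$. Put
$$a_n=\|m_n-m_n^\circ\|_\infty,\qquad d_n=W_n-W_n^\circ,\qquad\ell_n=\|\nabla Hd_{n+1}\|_\infty.$$
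We have $d_n=Hd_{n+1}+\zeta_n$, where
$$\begin{aligned}\zeta_n(y)={}&\big[Hd_{n+1}(y+\Delta m_n)-Hd_{n+1}(y)\big]+\big[U_n^\circ(y+\Delta m_n)-U_n^\circ(y+\Delta m_n^\circ)\big]\\&-\tfrac{\rho\Delta}2\big(|u_n|^2-|u_n^\circ|^2\big).\end{aligned}$$
Since $\|\nabla U_n^\circ\|_\infty=O(D)$, it follows that $\|\zeta_n\|_\infty\le c_2D\Delta(\ell_n+a_n)$. Also $d_N=0$, so $Hd_{n+1}=\sum_{n<j<N}H^{j-n}\zeta_j$. By (18),
$$\ell_n\le c_2D\sum_{n<j<N}\sqrt{\frac\Delta{j-n}}\,(\ell_j+a_j).$$

Define $\|a\|=\max_ne^{-\alpha(T-t_n)}a_n$ with $\alpha=25\pi c_2^2D^2$. Because
$$\sum_{i\ge1}\sqrt{\Delta/i}\;e^{-\alpha i\Delta}\le\sqrt{\pi/\alpha},$$
we obtain $\|\ell\|\le\frac15(\|\ell\|+\|a\|)$, that is, $\|\ell\|\le\frac14\|a\|$.

The projection $\Pi$ is nonexpansive and fixes $m^\circ$. By (21), one step of (17) produces errors
$$a_n'\le(1-\eta)a_n+\eta\big(\ell_n+\tfrac14a_n\big).$$
Hence $\|a'\|\le(1-\eta/2)\|a\|$. Initially $\|a\|=O(D)$, and $\alpha T=O(S)$. Together with Step 2, this proves the first claim.

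**Step 4: the KL bound.** Interpolate the chain by $\widehat Y$ as in Step 1. All drifts are bounded. By Girsanov's theorem and data processing, the divergence is at most
$$\frac12\sum_n\int_{t_n}^{t_{n+1}}\mathbb E\big|m_n^{(k)}(y_n)-m^*(s,\widehat Y_s)\big|^2\mathrm ds\le T\sup_{n,y}\big|m_n^{(k)}(y)-m^*(t_n,y)\big|^2+O(TD^4\Delta).$$
The last term comes from the bound on $\mathbb E|J_s|^2$. Substituting the first claim and enlarging $c$ completes the proof. ∎
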